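# Length of finite-dimensional Bregman proximal sequences in Lebesgue spaces and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies sequences that never leave the Bregman half-spaces cut off by their earlier steps. Proximal sequences of convex functions are of this kind. Let $1<s<\infty$ and $p=\max\{2,s\}$. For every such sequence in a $d$-dimensional affine subspace of $L_s$, we prove that
$$\sum_{n<N}\sqrt{\Delta_p(x_n,x_{n+1})}\le K(d,s)\sqrt{\Delta_p(x_0,x_N)}.$$
Hence the steps of a bounded sequence are summable with exponent $p/2$, whereas the classical estimate for proximal sequences gives exponent $p$. For $s\le2$ the length is finite. For $s>2$ the exponent $p/2$ is optimal when the step sizes may vary, and the length can be infinite in the plane even with constant step size. We also construct a $2$-uniformly convex and uniformly smooth norm on $\mathbb R^5$ that admits a convergent proximal sequence of infinite length. Applications to equilibrium problems of potential type and to split feasibility problems are given.

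**Mathematics Subject Classification (2020).** 47J25, 46B20, 65K10, 90C25

**Keywords.** Bregman distance, proximal point algorithm, self-contracted sequence, finite length, split feasibility problem

## 1. Introduction

Let $Q$ be a nonempty closed convex subset of a $p$-uniformly convex and uniformly smooth real Banach space, with duality mapping $J_p$ and Bregman distance $\Delta_p$. The equilibrium problem for $g:Q\times Q\to\mathbb R$ asks for $x^*\in Q$ such that $g(x^*,y)\ge0$ for all $y\in Q$. Its resolvent $T^g_\lambda$ sends $x$ to the point $z\in Q$ with
$$g(z,y)+\tfrac1\lambda\langle J_pz-J_px,\,y-z\rangle\ge0,\qquad\forall y\in Q.\tag{1.1}$$

In 2022, Safari, Moradlou and Khalilzadeh [14] proposed an algorithm for split equilibrium problems. It combines this resolvent with projections onto half-spaces of the form
$$\{z:\ \Delta_p(y,z)\le\Delta_p(x,z)\}.\tag{1.2}$$
The proof of [14, Theorem 3.14] takes the limit to lie in all the earlier half-spaces, and it infers the Cauchy property from $\|x_{n+1}-x_n\|\to0$. Neither inference is valid in general. The second would be harmless if the steps were summable, and this suggests the following question.

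> *Suppose that, for every $n$, all later terms of a bounded sequence do lie in the half-space (1.2) determined by $x=x_n$ and $y=x_{n+1}$. Are the steps summable? If not, which power of them is?*

We call such sequences $\Delta_p$-*self-contracted*. An orthonormal sequence is an example, so a restriction on the dimension is necessary. The main example is $x_{n+1}=T^g_{\lambda_n}x_n$ with $g(x,y)=\varphi(y)-\varphi(x)$ and $\varphi$ convex. For this iteration the classical analysis [6] gives
$$\sum_n\Delta_p(x_n,x_{n+1})\le\Delta_p(x_0,x^*),\qquad\text{hence}\qquad\sum_n\|x_{n+1}-x_n\|^p<\infty.\tag{1.3}$$

The metric version of the question has a long history. In 1991, Manselli and Pucci [12] bounded the length of steepest descent curves in $\mathbb R^d$. In 2010, Daniilidis, Ley and Sabourau [9] introduced self-contracted curves. Bounded curves of this kind have finite length in Euclidean spaces [7, 11], in compact subsets of Riemannian manifolds [8] and in finite-dimensional normed spaces [16]. Consequences for Euclidean algorithms appear in [4, 7, 10]. In 2018, Zolotov [17] showed that a long self-contracted sequence in a metric space contains a large subset with small rough angles. Our Lemma 3.1 is a nonmetric version of his Lemma 11.

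For Bregman methods, finite length has been obtained under Kurdyka–Łojasiewicz hypotheses, see for instance [3]. On the other hand, Bolte and Pauwels [5] constructed a Legendre function on a square for which mirror descent does not converge. The metric theorems do not apply to $\sqrt{\Delta_p}$. In general it is not symmetric, its quadratic part can vanish or be infinite, and self-contractedness is lost on passing to an equivalent metric.

In this paper we answer the question for finite-dimensional sequences in $L_s$, where $p=\max\{2,s\}$ is the exponent of uniform convexity. We show that $\Delta_p$ in (1.3) may be replaced by $\sqrt{\Delta_p}$, at the cost of a constant depending only on $s$ and the dimension of the sequence (Theorem 3.7). The constant does not depend on the subspace, the objective or the step sizes. The resulting exponent $p/2$ is optimal for $s>2$ (Example 5.2). The estimate does not follow from uniform convexity and smoothness alone, even for $p=2$ (Example 5.3). We make no claim about the full algorithm of [14].

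Section 2 fixes the notation and Section 3 proves the estimate. Section 4 contains the applications and Section 5 the examples.

## 2. Preliminaries

All spaces are real. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the exponent of the Lebesgue space.

### 2.1. Bregman distance

For a differentiable convex function $h$ on a Banach space $X$, put
$$\Delta(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$
The order of the arguments is that of [14]. The choice $h=\frac1p\|\cdot\|^p$ gives $\nabla h=J_p$ and $\Delta=\Delta_p$. Direct computation shows that
$$\begin{aligned}\Delta(x,z)-\Delta(y,z)&=\langle\nabla h(y)-\nabla h(x),z-x\rangle-\Delta(y,x)\\&=\langle\nabla h(y)-\nabla h(x),z-y\rangle+\Delta(x,y).\end{aligned}\tag{2.1}$$

### 2.2. Self-contracted sequences

A sequence $\{x_n\}$ is *self-contracted* for $\Delta$ if
$$\Delta(x_j,x_k)\le\Delta(x_i,x_k)\qquad\text{whenever } i\le j\le k.$$
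This is equivalent to the half-space property in the introduction, and it passes to subsequences.

**Lemma 2.1.** *Let $x^*$ minimize $\varphi$ on $Q$. Suppose that $x_n\in Q$, $\lambda_n>0$ and*
$$\Delta(x_{n+1},y)\le\Delta(x_n,y)+\lambda_n\big(\varphi(y)-\varphi(x_{n+1})\big),\qquad\forall y\in Q.\tag{2.2}$$
*Then $x_0,\dots,x_N,x^*$ is self-contracted for every $N$.*

***Proof.*** The choice $y=x_n$ shows that $\varphi(x_n)$ is nonincreasing. Now take $y=x_k$ with $k>n$, or $y=x^*$. □

### 2.3. Estimates in Lebesgue spaces

On $L_s(\mu)$, let $Mx=|x|^{s/2}\operatorname{sgn}x$ be the Mazur map, and define the metric $D(x,y)=\|Mx-My\|_{L_2}$. Then
$$\Delta_s(x,x+v)\asymp D(x,x+v)^2\asymp\int(|x|+|v|)^{s-2}v^2\,d\mu.\tag{2.3}$$
Indeed, the three scalar integrands are continuous, homogeneous of degree $s$ and positive for $v\ne0$. Each is comparable to $v^2$ when $|x|=1$ and $v\to0$.

For $1<s\le2$ we also use the standard inequality (see [2])
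$$\Delta_2(x,y)\ge\tfrac{s-1}2\|x-y\|^2.\tag{2.4}$$

Now let $s=p>2$. Put $H_x(v,w)=\int|x|^{p-2}vw\,d\mu$ and $|v|_x=H_x(v,v)^{1/2}$. By (2.3) and Hölder's inequality,
$$\Delta_p(x,x+v)\asymp D(x,x+v)^2\asymp|v|_x^2+\|v\|^p,\tag{2.5}$$
$$|w|_{x\pm y}\lesssim|w|_x+|w|_y,\qquad|w|_y^2\le\|y\|^{p-2}\|w\|^2.\tag{2.6}$$
Moreover, for every $\delta>0$ there is $K_\delta=K_\delta(p)$ such that
$$\big|\langle J_p(x+v)-J_px,w\rangle-(p-1)H_x(v,w)\big|\le\delta|v|_x|w|_x+K_\delta\|v\|^{p-1}\|w\|.\tag{2.7}$$
To see this, linearize $|x|^{p-2}x$ on the set where $|v|$ is at most a small multiple of $|x|$. Elsewhere each integrand is bounded by a constant times $|v|^{p-1}|w|$.

### 2.4. Convex extension

The following special case of a theorem of Azagra and Mudarra is used only in Example 5.3.

**Lemma 2.2** ([1]). *Let $E\subset\mathbb R^d$ be compact, and let $f:E\to\mathbb R$ and $G:E\to\mathbb R^d$ be continuous. Suppose that $f(y)>f(x)+\langle G(x),y-x\rangle$ for all distinct $x,y\in E$. Then $f$ extends to a convex $C^1$ function on $\mathbb R^d$ whose gradient equals $G$ on $E$.*

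## 3. Main results

We begin with a combinatorial lemma. Its idea is due to Zolotov [17, Lemma 11]. The version below needs neither symmetry nor a triangle inequality.

Let $\rho(a,b)\ge0$ be defined for integers $0\le a<b\le N$ and be nonincreasing in $a$. For $m\ge1$ and $0<\theta<1$, an *$(m,\theta)$-chain* consists of indices $c_1>\dots>c_{m+1}$ and numbers $r_1\ge\dots\ge r_m>0$ such that
$$\tfrac12r_j<\rho(c_k,c_j)\le r_j\quad(j<k),\qquad\rho(c_k,c_j)-\rho(c_l,c_j)\le\theta r_l\quad(j<l<k).$$

**Lemma 3.1.** *If there is no $(m,\theta)$-chain, then*
$$\sum_{n<N}\rho(n,n+1)\le(10m/\theta)^m\max_n\rho(0,n).$$

***Proof.*** Write $L(a,e)=\sum_{a\le n<e}\rho(n,n+1)$ and $R(a,e)=\max_{a<c\le e}\rho(a,c)$, with $R(e,e)=0$. The quantity $R$ is monotone under inclusion of intervals.

A *$k$-frame* is an interval $[a,e]$ together with indices $c_1>\dots>c_k>e$ and numbers $r_1\ge\dots\ge r_k>0$ such that, with $c_{k+1}:=e$:

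- (F1) $r_j/2<\rho(n,c_j)\le r_j$ for $j\le k$ and $a\le n\le c_{j+1}$;
- (F2) $\rho(a,c_j)-\rho(c_l,c_j)\le\theta r_l$ for $j<l\le k$;
- (F3) $R(a,e)\le r_k$.

We regard $[0,N]$ as a $0$-frame with $r_0=R(0,N)$. An $m$-frame would give a chain, so none exists.

Consider a $k$-frame with $k<m$. For $a\le n\le n'\le e$ put
$$P(n,n')=\theta^{-1}\sum_{j\le k}\big(\rho(n,c_j)-\rho(n',c_j)\big).$$
This function is nonnegative and additive over adjacent intervals. By (F1) and (F2), $P(a,e)\le mr_k/\theta$.

Set $e_0=e$. While $e_i>a$, let $e_{i+1}$ be the largest $n\in[a,e_i)$ with $P(n,e_i)>R(n,e_i)$, or $a$ if there is none. Put $R_i=R(e_{i+1},e_i)$. Every $R_i$ except possibly the last is less than $P(e_{i+1},e_i)$. Hence
$$\sum_iR_i\le P(a,e)+r_k\le\frac{2m}\theta r_k.\tag{3.1}$$

For $r'=2^{-\nu}R_i$, $\nu=0,1,\dots$, the indices $n\in(e_{i+1},e_i)$ with $r'/2<R(n,e_i)\le r'$ form an interval $[a',e']$. If it is nonempty, choose $c'\in(e',e_i]$ with $\rho(e',c')>r'/2$. We claim that $[a',e']$ is a $(k+1)$-frame once $c'$ and $r'$ are appended.

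For $n\in[a',e']$ we have $\rho(e',c')\le\rho(n,c')\le R(n,e_i)\le r'$. This gives (F3) and the new case of (F1). For $j\le k$, the maximality of $e_{i+1}$ gives
$$\rho(a',c_j)-\rho(c',c_j)\le\theta P(a',e_i)\le\theta R(a',e_i)\le\theta r',$$
which is the new case of (F2). The other requirements are inherited, and $r'\le r_k$.

The step starting at $e_{i+1}$ costs at most $R_i$, and the step starting at $e'$ costs at most $r'$. Steps with $R(n,e_i)=0$ cost nothing. Summing over the new frames, we obtain
$$L(a,e)\le3\sum_iR_i+\sum L(a',e'),\qquad\sum r'\le2\sum_iR_i.$$
By (3.1) and downward induction on $k$, every $k$-frame satisfies $L(a,e)\le(10m/\theta)^{m-k}r_k$. □

For a self-contracted sequence we take $\rho(a,b)=\sqrt{\Delta(x_a,x_b)}$. The points $z_j=x_{c_j}$ of a chain then satisfy
$$\tfrac14r_j^2<\Delta(z_k,z_j)\le r_j^2\quad(j<k),\qquad0\le\Delta(z_k,z_j)-\Delta(z_l,z_j)\le2\theta r_jr_l\quad(j<l<k).\tag{3.2}$$

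We first exclude long chains under the following growth condition.

**Condition G:** There is $\kappa\ge1$ such that $\Delta(x,x+tv)\le\kappa t^2\Delta(x,x+v)$ for all $x,v\in X$ and $t\ge1$.

**Proposition 3.2.** *Let $h:X\to\mathbb R$ be differentiable and convex and satisfy Condition G. Let $x_0,\dots,x_N$ be self-contracted. If either the points $x_n$ or the gradients $\nabla h(x_n)$ lie in an affine subspace of dimension $d$, then*
$$\sum_{n<N}\sqrt{\Delta(x_n,x_{n+1})}\le K(d,\kappa)\sqrt{\Delta(x_0,x_N)}.$$

***Proof.*** The second form of (2.1) and Condition G give
$$\Delta(y,x)\le\Delta(x,2y-x)\le4\kappa\Delta(x,y),$$
$$\Delta(x,x-v)\le\Delta(x+v,x-v)\le4\kappa\Delta(x+v,x)\le16\kappa^2\Delta(x,x+v).$$
Suppose that $\Delta(x,y)\le R^2$ and $\Delta(x,z)\le r^2$, where $0<r\le R$. The points $w=x\pm(R/r)(z-x)$ satisfy $\Delta(x,w)\le16\kappa^3R^2$. By (2.1),
$$\langle\nabla h(y)-\nabla h(x),w-x\rangle\le\Delta(x,w)+\Delta(y,x)\le20\kappa^3R^2.$$
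Therefore
$$|\langle\nabla h(y)-\nabla h(x),z-x\rangle|\le20\kappa^3Rr.\tag{3.3}$$

Suppose that there is a $(2d+1,\theta)$-chain. For $j,l\in\{1,3,\dots,2d+1\}$ define
$$G_{lj}=\frac{\langle\nabla h(z_l)-\nabla h(z_{l+1}),\,z_j-z_{j+1}\rangle}{r_lr_j}.$$
This matrix has order $d+1$ and rank at most $d$. Its diagonal entries lie in $[\frac14,5\kappa]$.

If $j<l$, the numerator is the difference of the values of $\Delta(z_{l+1},\cdot)-\Delta(z_l,\cdot)$ at $z_j$ and $z_{j+1}$. Both values lie in $[0,2\theta r_jr_l]$ by (3.2), so $|G_{lj}|\le2\theta$.

If $j>l$, apply (3.3) with $x=z_{j+1}$, $z=z_j$ and $y=z_l,z_{l+1}$. This gives $|G_{lj}|\le40\kappa^3$.

Every permutation other than the identity uses an entry below the diagonal. Thus
$$\det G\ge4^{-d-1}-2\theta\,(d+1)!\,(40\kappa^3)^d,$$
which is positive for small $\theta=\theta(d,\kappa)$. This contradicts the rank bound, so Lemma 3.1 applies.

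Finally, put $R^2=4\kappa\Delta(x_0,x_N)$. Then $\Delta(x_N,x_n)\le R^2$ for all $n$. By (2.1) and (3.3) with base point $x_N$, we get $\Delta(x_0,x_n)\le22\kappa^3R^2$. □

**Lemma 3.3.** *For $1<s\le2$, the distance $\Delta_2$ of $L_s(\mu)$ satisfies Condition G with $\kappa=\kappa(s)$.*

***Proof.*** The case $x=0$ is trivial, so by homogeneity let $\|x\|=1$. If $\|tv\|\ge1$, then (2.4) gives
$$\Delta_2(x,x+tv)\lesssim t^2\|v\|^2\lesssim t^2\Delta_2(x,x+v).$$

Put $\Psi(v)=\int(|x|+|v|)^{s-2}v^2\,d\mu$. Since $\Psi(tv)\le t^2\Psi(v)$ for $t\ge1$, it remains to show that $\Delta_2(x,x+v)\asymp\Psi(v)$ when $\|v\|\le1$.

Write $\frac12\|\cdot\|^2=F\circ k$, where $k=\frac1s\|\cdot\|^s$ and $F(u)=\frac12(su)^{2/s}$. The function $F$ is convex and $F'(k(x))=1$. Hence
$$\Delta_2(x,x+v)=\Delta_s(x,x+v)+\big[F(k(x+v))-F(k(x))-(k(x+v)-k(x))\big].$$
The bracket is nonnegative and $\lesssim\|v\|^2$. By Hölder's inequality, $\|v\|^2\le\Psi(v)\,\big\||x|+|v|\big\|^{2-s}\le2\Psi(v)$. The claim now follows from (2.3). □

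Condition G fails in $L_p$ for $p>2$, because $\Delta_p(x,x+tv)$ grows like $t^p$ when $x$ and $v$ have disjoint supports. The next three lemmas deal with such directions. In them $p>2$ and $V$ is a $d$-dimensional subspace of $L_p(\mu)$. Also, $S$ is a finite $\Delta_p$-self-contracted sequence of distinct points in a translate of $V$.

We write $L(S)=\sum D(x_n,x_{n+1})$ and measure diameters in the metric $D$. By (2.5) and the triangle inequality through $x_b$, there is $B=B(p)\ge1$ such that
$$\operatorname{diam}[a,b]:=\operatorname{diam}\{x_a,\dots,x_b\}\le B\,D(x_a,x_b).\tag{3.4}$$

**Lemma 3.4.** *Let $\gamma>0$. If $|y-x|_x\ge\gamma D(x,y)$ for all $x,y\in S$, then $L(S)\le K(d,p,\gamma)\operatorname{diam}S$.*

***Proof.*** By Lemma 3.1, it suffices to exclude $(m,\theta)$-chains for some $m,\theta$ depending only on $d,p,\gamma$. Given a chain, put $x=z_{m+1}$ and $v_j=z_j-x$. Then
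$$\gamma r_j\lesssim|v_j|_x\lesssim r_j,\qquad\|v_j\|\lesssim r_j^{2/p}.$$

We first show that the radii decay. Fix $j$ and give $V$ the norm
$$\|w\|_j=\big(|w|_x^2+r_j^{2(p-2)/p}\|w\|^2\big)^{1/2}.$$
For $l\ge j$ we have $\|v_l\|_j\lesssim r_j$. For $j\le l<k\le m$, (2.5) and (2.6) give
$$r_l^2\lesssim\Delta_p(z_k,z_l)\lesssim\|v_l-v_k\|_j^2.$$
By comparison of volumes, at most $n_0=n_0(d,p,\theta)$ indices $l\ge j$ satisfy $r_l\ge\theta r_j$. Take $m=dn_0+1$. Among the $d+1$ indices $1,1+n_0,\dots,1+dn_0$, we then have $r_l<\theta r_j$ whenever $j<l$.

For two such indices, (2.1) and (3.2) yield
$$0\le\langle J_pz_l-J_px,v_j\rangle=\Delta_p(x,z_j)-\Delta_p(z_l,z_j)+\Delta_p(z_l,x)\lesssim\theta r_jr_l.$$
Also $\|v_l\|^{p-1}\|v_j\|\lesssim\theta^{1-2/p}r_jr_l$. By (2.7),
$$|H_x(v_j,v_l)|\lesssim\big(\theta+\delta+K_\delta\theta^{1-2/p}\big)r_jr_l.$$
Choose $\delta$ small and then $\theta$ small. The $H_x$-Gram matrix of the $d+1$ vectors $v_j/r_j$ becomes strictly diagonally dominant. This contradicts $\dim V=d$. □

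To measure the degeneracy of $H_x$ on $V$, define
$$\tau_k(x)=\min_{\substack{F\subset V\\ \dim F=k}}\ \max_{\substack{w\in F\\ \|w\|\le1}}|w|_x^{p/(p-2)},\qquad0\le k\le d.$$
Thus $\tau_0=0$, and $\tau_k(x)$ is small when $V$ has a $k$-dimensional subspace that is almost disjoint from $x$. The next lemma says that a degenerate chord from $x$ to $y$ gives $x$ one more degenerate direction than $y$.

**Lemma 3.5.** *There are $\varepsilon_*\in(0,1)$ and $B'\ge1$, depending only on $p$, with the following property. Let $0\ne y-x\in V$ and $0<\varepsilon\le\varepsilon_*$. If*
$$\tau_k(y)\le\varepsilon D(x,y)\qquad\text{and}\qquad|y-x|_x\le\varepsilon D(x,y),$$
*then $k<d$ and $\tau_{k+1}(x)\le B'\varepsilon D(x,y)$.*

***Proof.*** All the quantities are homogeneous of degree $p/2$ in $(x,y)$. So we may assume that $v=y-x$ has norm one. For small $\varepsilon_*$, (2.5) gives $D(x,y)\asymp1$.

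Put $\beta=\varepsilon^{1-2/p}$. Choose a $k$-dimensional subspace $F\subset V$ on which $|w|_y\lesssim\beta\|w\|$. On the set $E=\{|y|<|x|/2\}$ we have $|v|\ge|x|/2$, and so
$$\int_E|x|^p\,d\mu\le4|v|_x^2\lesssim\varepsilon^2.$$
Integrating separately over $E$ and its complement, we obtain for $w\in F$
$$|w|_x^2\le2^{p-2}|w|_y^2+\|x1_E\|^{p-2}\|w\|^2\lesssim\beta^2\|w\|^2.$$
By (2.6), also $|w|_v\lesssim\beta\|w\|$.

Let $z=tv+w$ with $w\in F$. Since $|v|_v=1$ and $|z|_v\le\|z\|$,
$$|t|\le|z|_v+|w|_v\lesssim\|z\|+\beta(\|z\|+|t|).$$
For small $\varepsilon_*$ this implies $|t|+\|w\|\lesssim\|z\|$. Hence $F+\mathbb Rv$ has dimension $k+1$. On this space,
$$|z|_x\le|t|\,|v|_x+|w|_x\lesssim\beta\|z\|.$$
Therefore $\tau_{k+1}(x)\lesssim\beta^{p/(p-2)}=\varepsilon$. □

The last lemma combines a Vitali-type selection with a Whitney-type decomposition. A *run* is a set of consecutive terms of $S$.

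**Lemma 3.6.** *Let $\tau:S\to[0,\infty)$ and $\varepsilon>0$. There are a subsequence $S'$ and runs $S_i$ such that, with $\Gamma=BL(S')+2\operatorname{diam}S$:*

(i) *$\tau(x)\le\varepsilon D(x,y)$ for all distinct $x,y\in S'$;*

(ii) *$\varepsilon\operatorname{diam}S_i\le2B\min_{S_i}\tau$ for every $i$;*

(iii) *$\sum_i\operatorname{diam}S_i\le4\Gamma$ and $L(S)\le\sum_iL(S_i)+5\Gamma$.*

***Proof.*** Inspect the points in order of increasing $\tau$. Keep $x$ if $\tau(x)\le\varepsilon D(x,y)$ for every point $y$ already kept. The kept points, in their original order, form $S'$, and (i) holds.

Let $a<b$ be consecutive kept indices, and put $G=\operatorname{diam}[a,b]$. For $a<n<b$ there is a kept index $c$ with $\varepsilon D(x_n,x_c)<\tau(x_n)$. Since $c\le a$ or $c\ge b$, (3.4) gives
$$0<e(n):=\min\{\operatorname{diam}[a,n],\operatorname{diam}[n,b]\}\le B\tau(x_n)/\varepsilon.$$
Split $(a,b)$ into the initial part, where the first entry is the minimum, and the remaining final part. In either part, the indices with $2^{-\nu-1}G<e(n)\le2^{-\nu}G$ form a run of diameter at most $2^{-\nu}G$. These runs satisfy (ii), and their diameters sum to at most $4G$.

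The steps of $[a,b]$ that are not inside a run are of three kinds: steps entering a run of the initial part, steps leaving a run of the final part, and one step between the parts. Their total length is at most $2G+2G+G$.

The two end intervals of $S$ are treated in the same way, with only one part each. By (3.4), the sum of all the numbers $G$ is at most $\Gamma$. □

**Theorem 3.7.** *Let $1<s<\infty$, $p=\max\{2,s\}$ and $d\ge1$. There is $K=K(d,s)$ such that every $\Delta_p$-self-contracted sequence $x_0,\dots,x_N$ in a $d$-dimensional affine subspace of any $L_s(\mu)$ satisfies*
$$\sum_{n<N}\sqrt{\Delta_p(x_n,x_{n+1})}\le K\sqrt{\Delta_p(x_0,x_N)}.\tag{3.5}$$
*Consequently, a bounded infinite sequence of this kind converges and satisfies*
$$\sum_n\|x_{n+1}-x_n\|^{p/2}<\infty.$$
*If $s\le2$, the dimension hypothesis may be imposed on $\{J_2x_n\}$ instead of $\{x_n\}$.*

***Proof.*** For $s\le2$, (3.5) follows from Proposition 3.2 and Lemma 3.3.

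Let $s=p>2$. By (3.4), repeated points are consecutive, so we may delete the repetitions. Choose $0<\varepsilon_0<\dots<\varepsilon_d=\varepsilon_*$, depending only on $d$ and $p$, with $2BB'\varepsilon_k<\varepsilon_{k+1}$. Call an index $k\in\{1,\dots,d\}$

- *small* for $S$ if $\tau_k(x)\le\varepsilon_kD(x,y)$ for all distinct $x,y\in S$;
- *large* for $S$ if $\varepsilon_k\operatorname{diam}S\le2B\min_S\tau_k$.

Both properties pass to subsequences. We prove by induction on $u$ that $L(S)\le K_u\operatorname{diam}S$ whenever at most $u$ indices are neither small nor large.

Let $u=0$, and let $k$ be the greatest small index, or $0$ if there is none. Suppose that $|y-x|_x\le\varepsilon_0D(x,y)$ for some distinct $x,y\in S$. Lemma 3.5 gives $k<d$ and
$$2B\tau_{k+1}(x)\le2BB'\varepsilon_kD(x,y)<\varepsilon_{k+1}\operatorname{diam}S.$$
Then $k+1$ is neither small nor large, a contradiction. So Lemma 3.4 applies with $\gamma=\varepsilon_0$.

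For the inductive step, let $k$ be neither small nor large, and apply Lemma 3.6 with $\tau_k$ and $\varepsilon_k$. The index $k$ is small for $S'$ and large for every $S_i$. Hence
$$L(S)\le(4K_{u-1}+5)\,\Gamma\le(4K_{u-1}+5)(BK_{u-1}+2)\operatorname{diam}S.$$
The case $u=d$, together with (3.4) and (2.5), gives (3.5).

For every $s$ we have $\|x-y\|^p\lesssim\Delta_p(x,y)$, by (2.4) or (2.5). This gives the summability of the steps. A bounded sequence has finite length in the norm if $s\le2$, and in the metric $D\gtrsim\|\cdot-\cdot\|^{p/2}$ if $s>2$. In either case it is Cauchy in norm. □

## 4. Application to equilibrium and split feasibility problems

**Corollary 4.1.** *Let $1<s<\infty$ and $p=\max\{2,s\}$. Let $Q\subset L_s(\mu)$ be closed, convex and of dimension at most $d$. Let $\varphi:Q\to\mathbb R$ be convex and lower semicontinuous with a minimizer $x^*$, and put $g(x,y)=\varphi(y)-\varphi(x)$. For any $x_0\in Q$ and any $\lambda_n>0$, the iterates $x_{n+1}=T^g_{\lambda_n}x_n$ satisfy*
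$$\sum_n\|x_{n+1}-x_n\|^{p/2}\lesssim\sum_n\sqrt{\Delta_p(x_n,x_{n+1})}\le K(d,s)\sqrt{\Delta_p(x_0,x^*)}.$$

***Proof.*** The point $x_{n+1}$ is the unique minimizer of $\lambda_n\varphi+\Delta_p(x_n,\cdot)$ on $Q$. Inequality (1.1) and the second form of (2.1) give (2.2). Now apply Lemma 2.1 and Theorem 3.7. □

Next, let $1<s\le2$, and let $A\ne0$ be a bounded linear operator from $X=L_s(\mu)$ to a Hilbert space $Y$. Let $C\subset X$ and $Q\subset Y$ be closed and convex. The split feasibility problem asks for $x^*\in C$ with $Ax^*\in Q$. We consider an iteration of the type introduced by Schöpfer, Schuster and Louis [15]:
$$x_{n+1}=\Pi_CJ_2^{-1}\big(J_2x_n-\lambda_nA^*(I-P_Q)Ax_n\big),\qquad x_0\in C.\tag{4.1}$$
Here $\Pi_C$ is the Bregman projection and $P_Q$ is the metric projection.

**Corollary 4.2.** *Suppose that a solution $x^*$ exists and $0<\lambda_n\le(s-1)/\|A\|^2$. Assume either that $\dim C\le d$, or that $C=X$ and $\operatorname{rank}A\le d$. Then the iterates (4.1) satisfy*
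$$\sum_n\|x_{n+1}-x_n\|\le K'(d,s)\sqrt{\Delta_2(x_0,x^*)}.$$

***Proof.*** The convex function $\varphi(x)=\frac12\operatorname{dist}(Ax,Q)^2$ has gradient $A^*(I-P_Q)Ax$, which is $\|A\|^2$-Lipschitz. For $y\in C$, the variational inequality for $\Pi_C$ and (2.1) give
$$\begin{aligned}\Delta_2(x_{n+1},y)+\Delta_2(x_n,x_{n+1})-\Delta_2(x_n,y)&\le\lambda_n\langle\nabla\varphi(x_n),y-x_{n+1}\rangle\\&\le\lambda_n\big(\varphi(y)-\varphi(x_{n+1})\big)+\tfrac{\lambda_n\|A\|^2}2\|x_{n+1}-x_n\|^2.\end{aligned}$$
By (2.4), inequality (2.2) holds on $C$. If $C=X$, then $J_2x_n\in J_2x_0+\operatorname{ran}A^*$. So Lemma 2.1 and Theorem 3.7 apply in both cases. □

In the second case the constant depends on the number of measurements but not on the dimension of the unknown.

## 5. Examples

In this section $|\cdot|$ is the Euclidean norm. A *proximal sequence* is a sequence $x_{n+1}=\operatorname{argmin}_Q\{\lambda_n\varphi+\Delta(x_n,\cdot)\}$. The following lemma uses the familiar device of taking a maximum of affine functions with rapidly decreasing slopes.

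**Lemma 5.1.** *Let $h$ be differentiable and strictly convex on $\mathbb R^d$. Let $\Gamma_k$, $k\ge0$, be arcs from $y_k$ to $y_{k+1}$ with bounded union. Suppose that $\nabla h$ maps $\Gamma_k$ onto the segment $[\nabla h(y_k),\nabla h(y_{k+1})]$, and put $\eta_k=\nabla h(y_{k+1})-\nabla h(y_k)$. Assume that there are $c_k>0$ with*
$$\begin{aligned}\langle\eta_k,y_{k+1}-x\rangle&\ge c_k|x-y_{k+1}|&&(x\in\Gamma_k),\\ \langle\eta_k,x-y_{k+1}\rangle&\ge c_k|x-y_{k+1}|&&(x\in\Gamma_j,\ j>k).\end{aligned}\tag{5.1}$$
*Then there is a convex Lipschitz function $\varphi$, attaining its minimum, for which $\{y_k\}$ is a proximal sequence with step sizes $\lambda_k\ge1$. Moreover, the proximal sequence from $y_0$ with $\lambda_n\equiv1$ runs along the arcs and passes through every $y_k$.*

***Proof.*** Choose positive integers $N_k$ such that $|\eta_k|/N_k\le2^{-k}$ and $|\eta_j|/N_j\le c_k/N_k$ for $j>k$. Fix $m$, put $\varphi_m=0$, and for $k=m-1,\dots,0$ define
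$$\varphi_k(x)=\max\big\{\varphi_{k+1}(x),\ \varphi_{k+1}(y_{k+1})-\langle\eta_k,x-y_{k+1}\rangle/N_k\big\}.$$
The function $\varphi_{k+1}$ is $c_k/N_k$-Lipschitz. By (5.1), the maximum is attained by the second entry on $\Gamma_k$ and by the first entry on all later arcs. Thus $-\eta_k/N_k\in\partial\varphi_0(x)$ for $x\in\Gamma_k$ and $k<m$.

Subtract constants and let $m\to\infty$ along a subsequence. We obtain a convex $1$-Lipschitz function $\varphi$ with $-\eta_k/N_k\in\partial\varphi$ on $\Gamma_k$ for every $k$. Any cluster point of $\{y_k\}$ minimizes $\varphi$.

A proximal step is characterized by $\nabla h(x_n)-\nabla h(x_{n+1})\in\lambda_n\partial\varphi(x_{n+1})$. So $\Gamma_k$ is crossed in one step of size $N_k$, or in $N_k$ steps of size $1$. □

The conclusion is unchanged if we impose a convex constraint set $Q$ that contains the arcs.

### 5.1. Optimality of the exponent

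**Example 5.2.** *Let $p>2$. On $\ell_p^2$ there is a convex Lipschitz function, attaining its minimum, with the following two convergent $\Delta_p$-proximal sequences. The first has $\lambda_n\ge1$ and $\sum\|x_{n+1}-x_n\|^\gamma=\infty$ for every $0<\gamma<p/2$. The second has $\lambda_n\equiv1$ and infinite length.*

***Proof.*** Put
$$\varepsilon_k=\frac1{(k+2)\log^2(k+2)},\qquad a_k=\Big(\frac{\varepsilon_k\varepsilon_{k+1}}{16}\Big)^{1/p},\qquad y_k=\Big((-1)^ka_k,\ 1+\sum_{j<k}\varepsilon_j\Big).$$
Let $\Gamma_k$ be the arc $J_p^{-1}\big((1-t)J_py_k+tJ_py_{k+1}\big)$, $0\le t\le1$. Both coordinates are strictly monotone along $\Gamma_k$, in the directions given by $\eta_k$. This yields the first inequality in (5.1).

At parameter $t$ on $\Gamma_{k+1}$, the second coordinate has increased by at least $t\varepsilon_{k+1}$, by concavity of $u^{1/(p-1)}$. The first coordinate has moved by at most $4ta_{k+1}$, because
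$$1-\operatorname{sgn}(1-u)|1-u|^{1/(p-1)}\le2u\qquad(0\le u\le2).$$
Hence $(\alpha,\beta)=x-y_{k+1}$ satisfies $|\alpha|\le4a_{k+1}\beta/\varepsilon_{k+1}$ on $\Gamma_{k+1}$. The same holds on later arcs, where $|\alpha|\le2a_{k+1}$ and $\beta\ge\varepsilon_{k+1}$.

The first coordinate of $\eta_k$ has modulus at most $2a_k^{p-1}$, and the second is at least $\varepsilon_k$. Therefore
$$\langle\eta_k,x-y_{k+1}\rangle\ge\beta\big(\varepsilon_k-8a_k^p/\varepsilon_{k+1}\big)=\beta\varepsilon_k/2,$$
and the second inequality in (5.1) follows. Since $\|y_{k+1}-y_k\|\ge a_k\ge(\varepsilon_{k+1}/4)^{2/p}$, Lemma 5.1 gives both sequences. □

### 5.2. Uniform convexity is not sufficient

**Example 5.3.** *There are a $2$-uniformly convex and uniformly smooth norm on $\mathbb R^5$, a compact convex set $Q$ and a convex Lipschitz function on $Q$ with a convergent $\Delta_2$-proximal sequence of infinite length, where $\lambda_n\equiv1$.*

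***Proof.*** The construction uses repeated corrugation, in the spirit of Nash [13].

*Step 1: building blocks.* Call a pair $U,V$ of continuous piecewise affine vector functions on $\mathbb R$, supported in $[0,1]$, *admissible* if
$$\inf\Big\langle V'(t'),\frac{U(t)-U(t')}{t-t'}\Big\rangle>-1.$$
The infimum is over all $t\ne t'$ such that $t'$ is not a breakpoint. We claim that there are admissible $\mathbb R^2$-valued pairs with $\|U\|_\infty<1$, $\|V'\|_\infty<1$ and $\sigma^2:=\langle V',U'\rangle\ge0$, for which $\int\sigma$ is arbitrarily large.

Start with $U=V$ a tent function of slope $\pm\frac12$ in a fixed unit direction. Given a pair, consider each interval of affinity on which $\sigma>0$. Let $z$ be a sawtooth function with slopes $\pm1$ on the middle half of that interval, vanishing elsewhere. With $\perp$ denoting rotation by a right angle, replace the pair on that interval by
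$$U+\delta^{-1}z\,(V')^\perp,\qquad V+\delta z\,(U')^\perp.$$

For $t,t'$ in the same interval, the pairing in the infimum becomes
$$\sigma^2\Big(1+z'(t')\,\frac{z(t)-z(t')}{t-t'}\Big)\ge0.$$
For $t,t'$ in different intervals, the difference quotient of $U$ changes only if one of the points lies in a middle half. In that case $|t-t'|$ is bounded below. So, taking first $\delta$ and then $\|z\|_\infty$ small, we preserve admissibility and both bounds. The integral $\int\sigma$ is multiplied by $(1+\sqrt2)/2$, and iteration proves the claim.

For such a pair, put $Z=\sigma z$ on each interval of affinity, with $z$ as above. The same argument shows that the $\mathbb R^3$-valued pair $(U,Z),(V,Z)$ is admissible when $\|z\|_\infty$ is small. We have $\int|Z'|=\frac12\int\sigma$, and $\|Z\|_\infty$ can be made arbitrarily small without changing $\|Z'\|_\infty$.

*Step 2: concatenation.* For $j\ge1$, take a triple $(U,V,Z)$ and a number $M\ge1$, increasing with $j$, such that
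$$\int|Z'|\ge2^j,\qquad|U'|,|Z'|\le M,\qquad|Z|\le1/M.$$
List this triple $n_j$ times, with scale $\varepsilon=2^{-j}/n_j$. Index the resulting list by $k\ge0$, and choose the $n_j$ so large that $\varepsilon_kM_k$ is nonincreasing and tends to $0$.

Let $t_0=0$ and $t_{k+1}=t_k+2\varepsilon_k$, so that $t_k\to2$. On $I_k=[t_k,t_k+\varepsilon_k]$ define
$$(u,v,\zeta)(t)=\varepsilon_k\,\big(M_k^{-1}U_k,\ M_kV_k,\ Z_k\big)\big((t-t_k)/\varepsilon_k\big),$$
and let these functions vanish elsewhere on $[0,2]$. Then $u$ is $1$-Lipschitz and $\zeta$ has infinite variation. On $I_k$ we have $|v'|,|\zeta'|\le M_k$. On $[t_k,2]$ we have
$$|u|,|\zeta|\le\varepsilon_k/M_k,\qquad|v|\le\varepsilon_kM_k,\qquad|v'|\,|u|\le\varepsilon_k.\tag{5.2}$$

Define continuous curves in $\mathbb R^4$ by $x(t)=(t,u(t),\zeta(t))$ and $\xi(t)=(8t,v(t),\zeta(t))$. For $t'<t$ with $t'$ not a breakpoint,
$$\langle\xi'(t'),x(t)-x(t')\rangle\ge4(t-t').\tag{5.3}$$
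This is clear unless $t'\in I_k$ for some $k$. If $t\le t_{k+1}$, it follows from admissibility. Otherwise $t-t'\ge\varepsilon_k$, and by (5.2) the last three coordinates contribute at least $-4\varepsilon_k$.

*Step 3: the Bregman function.* Put $H(t)=4t^2+\int_0^t\langle v,u'\rangle+\frac12\zeta(t)^2$. For $t,t'<2$ in either order,
$$H(t)-H(t')-\langle\xi(t'),x(t)-x(t')\rangle=4(t-t')^2+\tfrac12\big(\zeta(t)-\zeta(t')\big)^2+E,$$
where $E=\int_{t'}^t\langle v'(\tau),u(t)-u(\tau)\rangle\,d\tau$.

If the interval between $t'$ and $t$ meets at most one $I_k$, admissibility gives $E\ge-\frac12(t-t')^2$. Otherwise let $I_k$ be the first one it meets. Then $|t-t'|\ge\varepsilon_k$, and (5.2) gives
$$|E|\le|v(t)-v(t')|\,|u(t)|+\varepsilon_k|t-t'|\le3(t-t')^2.$$
In both cases, and by continuity on all of $[0,2]$,
$$H(t)-H(t')-\langle\xi(t'),x(t)-x(t')\rangle\ge\tfrac12|x(t)-x(t')|^2.$$

Apply Lemma 2.2 on the arc $x([0,2])$ to $H-\frac14|x|^2$ and $\xi-\frac12x$. Adding $\frac14|\cdot|^2$ back, we get a strongly convex $C^1$ function $h$ on $\mathbb R^4$ with $\nabla h(x(t))=\xi(t)$.

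The curve $x$ is bounded, and locally Lipschitz on $[0,2)$. So (5.3) implies (5.1) for the successive affine pieces of $(x,\xi)$. Lemma 5.1 gives a function $\varphi$ and a proximal sequence for $h$ with $\lambda_n\equiv1$. This sequence lies in the ball $|x|\le3$, converges to $x(2)$ and has infinite length.

*Step 4: the norm.* For small $\varepsilon>0$, the function $F=\sqrt{1+2\varepsilon h}$ is strongly convex on $|x|\le40$. Indeed, $\nabla F=\varepsilon\nabla h/F$, and $1/F$ has Lipschitz constant $O(\varepsilon)$ there. Choose $\varepsilon$ and then $\gamma>0$ so small that $G=F-\gamma\sqrt{1+|x|^2}$ is convex on this ball, with values in $[0.9,1.1]$.

Let $\psi$ be a convex $C^1$ function equal to $\max\{1,\cdot\}$ outside $(\frac12,2)$, and put $m(a,b)=b\,\psi(a/b)$. On $(0,\infty)^2$ the function $m$ is convex, $C^1$ and nondecreasing in each variable. For $w=(x,\tau)\in\mathbb R^5$ define
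$$\nu(w)=\begin{cases}m\big(|\tau|G(x/\tau),\,|w|/10\big),&|x|<40|\tau|,\\ |w|/10,&\text{otherwise.}\end{cases}$$
The two expressions agree when $30|\tau|\le|x|<40|\tau|$. Thus $\nu$ is even and positively homogeneous, and away from $0$ it is positive, $C^1$ and locally convex. It is therefore a norm.

The norm $\|\cdot\|=\nu+\gamma|\cdot|$ is $C^1$ away from $0$, hence uniformly smooth. It is $2$-uniformly convex, because for $\|a\|=\|b\|=1$ and suitable constants $c,c'>0$,
$$2-\|a+b\|\ge\gamma\big(|a|+|b|-|a+b|\big)\ge c\,\Big|\frac a{|a|}-\frac b{|b|}\Big|^2\ge c'\|a-b\|^2.$$

For $|x|\le4$ we have $\nu(x,1)=G(x)$, and so $\frac12\|(x,1)\|^2=\frac12+\varepsilon h(x)$. On $Q=\{(x,1):|x|\le3\}$, the distance $\Delta_2$ is therefore $\varepsilon$ times the Bregman distance of $h$. The objective $\varepsilon\varphi$ gives the required sequence. □

## 6. Conclusions

For bounded finite-dimensional sequences in $L_s$, with $p=\max\{2,s\}$, remaining in all earlier Bregman half-spaces forces $\sum\sqrt{\Delta_p(x_n,x_{n+1})}<\infty$. This halves the classical summability exponent of proximal steps, for arbitrary convex objectives with a minimizer and arbitrary step sizes. Among these spaces, in dimension at least two, finite length is guaranteed exactly when $s\le2$. In general $2$-uniformly convex and uniformly smooth spaces it can fail in dimension five. Our constants grow rapidly with $d$, and we have not determined their optimal order.

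## References

[1] D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc. **114**, 133-158, 2017.

[2] K. Ball, E.A. Carlen and E.H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115**, 463-482, 1994.

[3] M. Benning, M.M. Betcke, M.J. Ehrhardt and C.-B. Schönlieb, *Choose your path wisely: gradient descent in a Bregman distance framework*, arXiv:1712.04045.

[4] A. Böhm and A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, arXiv:2003.04201.

[5] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. **195**, 553-603, 2022.

[6] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. **3**, 538-543, 1993.

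[7] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal. **25**, 1211-1239, 2015.

[8] A. Daniilidis, R. Deville, E. Durand-Cartagena and L. Rifford, *Self-contracted curves in Riemannian manifolds*, J. Math. Anal. Appl. **457**, 1333-1352, 2018.

[9] A. Daniilidis, O. Ley and S. Sabourau, *Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions*, J. Math. Pures Appl. **94**, 183-199, 2010.

[10] C. Gupta, S. Balakrishnan and A. Ramdas, *Path length bounds for gradient descent and flow*, J. Mach. Learn. Res. **22**, 2021.

[11] M. Longinetti, P. Manselli and A. Venturi, *On steepest descent curves for quasi convex families in $\mathbb R^n$*, Math. Nachr. **288**, 420-442, 2015.

[12] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata **38**, 211-227, 1991.

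[13] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. **60**, 383-396, 1954.

[14] M. Safari, F. Moradlou and A.A. Khalilzadeh, *Hybrid proximal point algorithm for solving split equilibrium problems and its applications*, Hacet. J. Math. Stat. **51** (4), 932-957, 2022.

[15] F. Schöpfer, T. Schuster and A.K. Louis, *An iterative regularization method for the solution of the split feasibility problem in Banach spaces*, Inverse Problems **24**, 055008, 2008.

[16] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, J. London Math. Soc. **96**, 455-481, 2017.

[17] V. Zolotov, *Sets with small angles in self-contracted curves*, arXiv:1804.00234, 2018.
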